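\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\one}{\mathbf{1}}

\title{Distribution of the Decoding Error Probability of a Random Code over the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chan computed the average decoding error probability of the ensemble of all $(n,M)_q$ codes over the erasure channel, together with its error exponents. We study the individual code drawn from this ensemble. Under unambiguous, maximum likelihood and fixed-size list decoding we find the first-order asymptotics of its error probability at every rate $0<R<1$. Above an explicit rate $R_1$ it is asymptotic to the average. Below $R_1$ it is exponentially smaller, with a random prefactor that has semistable limits along subsequences. Under maximum likelihood decoding we obtain a nondegenerate limit law at every positive rate below capacity: semistable along subsequences below a second rate $R_2$, and Gaussian from $R_2$ on. We also show that, for a fixed list size, the union bound is accurate within a constant factor for every code whose maximal failure probability has an exponent exceeding, by a fixed margin, the random coding exponent at the critical rate. This threshold is sharp.
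\end{abstract}

\noindent\textbf{Keywords:} Decoding error probability, random code ensemble, erasure channel, list decoding, maximum likelihood decoding, limit law, union bound.

\section{Introduction}
\subsection{Background}
The $q$-ary erasure channel erases each symbol of $\F_q$ independently with probability $\ep\in(0,1)$ and delivers it intact with probability $\eta:=1-\ep$. Its study goes back to Elias \cite{Elias}. Three decoding principles are customary: unambiguous, list and maximum likelihood decoding. Their average error probabilities were computed for linear ensembles by Shen and Fu \cite{SF} and by Chan, Fu and Xiong \cite{CFX}.

Chan \cite{Chan} treated the ensemble of all $(n,M)_q$ codes. Let $D(x\|y)$ be the binary relative entropy in $q$-its. For a fixed list size $L$ put $Q=q^L$, and let $R_c=\eta/(\eta+Q\ep)$ be the critical rate. Besides exact formulas for the averages, \cite{Chan} gives their exponent at rate $R$:
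\begin{equation}\label{T}
T_{\mathrm{ld}}=\begin{cases}
0&(\eta\le R<1)\\
D(R\|\eta)&(R_c\le R<\eta)\\
-LR-\log_q(\ep+\eta/Q)&(0<R\le R_c).
\end{cases}
\end{equation}
This agrees with Merhav's list exponent \cite{M14}. Sub-exponential factors of the average under maximum likelihood decoding are also known \cite{Honda}.

An average need not describe the code that is actually drawn. Barg and Forney \cite{BF} showed on the binary symmetric channel that at low rates a typical code has a larger exponent. Typical exponents were later studied for linear codes over the erasure channel \cite{MR}, and for general channels, including list decoding, by Merhav \cite{M18}. Their large deviations are treated in \cite{TMWG}. Truong, Cocco, Font-Segura and Guill\'en i F\`abregas \cite{TCFG} proved that the exponent converges in probability, and found its limit law when the number of codewords is constant or sub-exponential. At positive rates these results locate the error probability within a factor $q^{o(n)}$. The closest finer result is in \cite{CFX}: for random parity-check codes under unambiguous decoding, the ratio of the error probability to its average tends to $1$ on a range of rates at or above $R_c$.

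In this paper we pass from the averages of \cite{Chan} to the error probability itself. We determine it to first order at all rates, and for maximum likelihood decoding we find its limit law at all positive rates below capacity. We know of no earlier nondegenerate limit law for the exact error probability of a random code of fixed positive rate.

\subsection{Statement of Main Results}
Fix $q$ and $\ep$. Let $M=M_n$ satisfy $n^{-1}\log_qM\to R\in(0,1)$, and let $C$ be a uniformly random $M$-subset of $\F_q^n$. Unless stated otherwise $L\ge1$ is fixed, and $k=L+1$. We write $P(C)$ for either of the following:
\begin{itemize}
\item the failure probability under list decoding with list size $L$, in which case $\kappa:=k$ (unambiguous decoding is the case $L=1$);
\item the error probability under maximum likelihood decoding, in which case $L:=1$ and $\kappa:=1$.
\end{itemize}
The average computed in \cite{Chan} is $\bar P=\E P(C)$. For $\alpha>0$ put
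$$a(\alpha)=\frac1{1+(Q-1)\ep^\alpha},\qquad R_\alpha=\frac1kD\big(a(\alpha)\,\|\,1/Q\big).$$
The rate $R_\alpha$ increases from $0$ to $L/k$. Further put
$$\mu_t=\binom Mk\binom ntQ^{-t}(1-1/Q)^{n-t},\qquad t_n=\max\{t\le n:\mu_t\ge1\},\qquad b_n=\ep^{n-t_n}.$$
If $R=R_\alpha$, the numbers $\theta_n:=\mu_{t_n}\ge1$ are bounded, so every subsequence has a further subsequence on which they converge to some $\theta$. We then let $\Pi_j$ $(j\in\mathbb Z)$ be independent Poisson variables with means $\theta\ep^{\alpha j}$. Convergence in distribution is written $\Rightarrow$.

The first result covers all three decoding principles and all rates.

\begin{theorem}\label{First}
\begin{enumerate}
\item If $R_1<R<1$, there is $c>0$ such that for large $n$
$$\E\,\big|P(C)/\bar P-1\big|\le q^{-cn}.$$
The same holds at every $R\in(0,1)$ for list decoding with a list size $L\to\infty$ such that $n^{-1}\log_qL\to\lambda\in[0,R)$.
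\item If $R=R_1$, then $MP(C)\big/\big(\kappa\sum_{t\le t_n}\mu_t\ep^{n-t}\big)\to1$ in probability.
\item If $R=R_\alpha$ with $0<\alpha<1$, then along any subsequence with $\theta_n\to\theta$,
$$\frac{MP(C)}{\kappa b_n}\ \Rightarrow\ \sum_{j\in\mathbb Z}\ep^{-j}\Pi_j.$$
\end{enumerate}
\end{theorem}

The limit in Statement 3 is almost surely finite and positive, and is semistable of index $\alpha$. Thus $R_1$ is the exact point where the formulas of \cite{Chan} stop describing most codes.

\begin{corollary}\label{Cor}
Let $M=\lceil q^{Rn}\rceil$. Then $P(C)/\bar P$ tends in probability to $1$, $\frac12$ or $0$ according as $R>R_1$, $R=R_1$ or $R<R_1$. If $R=R_\alpha<R_1$, then
$$n^{1/(2\alpha)}\,q^{\,n[T_{\mathrm{ld}}+D(a(\alpha)\|a(1))]}\,P(C)$$
and its reciprocal are bounded in probability.
\end{corollary}

For maximum likelihood decoding we also determine the fluctuations at the remaining rates below capacity.

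\begin{theorem}\label{Second}
Consider maximum likelihood decoding.
\begin{enumerate}
\item If $R=R_\alpha$ with $1\le\alpha<2$, then along any subsequence with $\theta_n\to\theta$,
$$\frac{M(P(C)-\bar P)}{b_n}+\sum_{j>0}\ep^{-j}\mu_{t_n+j}\ \Rightarrow\ \sum_{j\le0}\ep^{-j}(\Pi_j-\E\Pi_j)+\sum_{j>0}\ep^{-j}\Pi_j.$$
\item If $R_2\le R<1-\ep$, then $M(P(C)-\bar P)/v_n\Rightarrow\mathcal N(0,1)$, where
$$v_n^2=\sum_{t\le t_n}\mu_th(t)^2,\qquad h(t)=\sum_{s=0}^t\binom ts\eta^s\ep^{n-s}\exp(-Mq^{-s}).$$
\end{enumerate}
\end{theorem}

For example, when $q=2$, $L=1$ and $\ep=0.25$, we have $R_1\approx0.139$, $R_2\approx0.339$ and $R_c=0.6$. For unambiguous and list decoding above $R_1$ we prove only the first-order statement.

This pattern of limit laws is known for sums of \emph{independent} exponentials, such as the random energy model \cite{BKL,BBM}, with semistable laws in the lattice case \cite{Kab}. We borrow that picture. Here one must also control the dependence between sets of codewords and the overlaps between error events.

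The last result involves no ensemble. For any $(n,M)_q$ code $C$, let $W_t$ be the number of $k$-subsets of $C$ whose members all agree in exactly $t$ positions. The union bound for list decoding is
$$U(C)=\frac kM\sum_tW_t\,\ep^{n-t}.$$
Let $T_c=D(R_c\|\eta)$ be the value of \eqref{T} at the critical rate.

\begin{theorem}\label{Every}
Consider list decoding with fixed list size $L$.
\begin{enumerate}
\item For each $\gamma>0$ there is $K=K(q,L,\ep,\gamma)$ with the following property. If every codeword of a code $C$ of length $n$ has failure probability at most $q^{-n(T_c+\gamma)}$, then $U(C)/K\le P(C)\le U(C)$.
\item Statement 1 is false if $T_c$ is replaced by any smaller number.
\item For $0<R<R_c$, the supremum of $\limsup(-n^{-1}\log_qP(C_n))$ over code sequences of rate tending to $R$ is unchanged if $P$ is replaced by $U$.
\end{enumerate}
\end{theorem}

Thus below the critical rate the reliability function depends only on which distributions $(W_t)$ can occur; we do not evaluate it. The closest earlier work is that of Barg \cite{Barg} and Barg and McGregor \cite{BM}, who gave conditions on the distance distribution under which the union bound is exponentially accurate on the binary symmetric channel.

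Section \ref{Pre} expresses the error probabilities through occupancy counts and collects estimates for $\mu_t$. Sections \ref{P1}, \ref{P2} and \ref{P3} prove Theorems \ref{First}, \ref{Second} and \ref{Every}.

\section{Preliminaries}\label{Pre}
Below, $\log=\log_q$, and $c$ denotes positive constants independent of $n$ that may change from line to line. In asymptotic statements $n$ is large.

\subsection{The Decoding Principles and Occupancy Counts}
Let $S\subseteq[n]$ be the set of unerased positions, and let $\E_S$ denote the average over $S$. A \emph{cell} of $S$ is the set of all words with a given restriction to $S$. Let $N_y$ be the number of codewords in the cell $y$. The list decoder fails when the cell of the sent word holds more than $L$ codewords. The maximum likelihood decoder outputs a uniformly chosen codeword of that cell. Hence
\begin{equation}\label{F}
MP(C)=\E_SF_S,\qquad F_S=\sum_y\varphi(N_y),
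\end{equation}
where $\varphi(N)=N\one\{N>L\}$ for list decoding and $\varphi(N)=(N-1)_+$ for maximum likelihood decoding.

For a collection $A$ of words, let $t(A)$ be the number of positions where they all agree. Then $A$ lies in one cell with probability $\ep^{n-t(A)}$. Let $W_t'\le W_t$ count the same $k$-subsets as $W_t$, each weighted by the conditional probability, given that it lies in one cell, that this cell holds no other codeword. Since $0\le\varphi(N)\le\kappa\binom Nk$ and $\varphi(k)=\kappa$,
\begin{equation}\label{sand}
\sum_tW'_t\,\ep^{n-t}\le\frac{MP(C)}\kappa\le\sum_tW_t\,\ep^{n-t}.
\end{equation}

\subsection{The Numbers $\mu_t$}
Put $\Lambda_\beta=\ep^\beta+(1-\ep^\beta)/Q$. For $\beta>0$ we have the identity
\begin{equation}\label{tilt}
\mu_t\,\ep^{\beta(n-t)}=\binom Mk\Lambda_\beta^n\ \P\big(\Bin(n,a(\beta))=t\big).
\end{equation}
Suppose $R=R_\alpha$. By Stirling's formula $t_n/n\to a(\alpha)$. The ratio $\mu_{t+1}/\mu_t=\frac{n-t}{(t+1)(Q-1)}$ decreases in $t$, and it tends to $\ep^\alpha$ when $t/n\to a(\alpha)$. So $\theta_n$ is bounded, and
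\begin{equation}\label{geo}
\mu_{t_n+j}\sim\theta_n\ep^{\alpha j}\ \text{ for fixed }j,\qquad
\mu_{t_n+j}\le\theta_n(\ep^\alpha+o(1))^j\ \text{ for all }j\in\mathbb Z,
\end{equation}
where the $o(1)$ does not depend on $j$. Taking $t=t_n$ and $\beta=\alpha$ in \eqref{tilt} gives
\begin{equation}\label{b}
b_n^\alpha=M^k\Lambda_\alpha^n\,q^{o(n)}.
\end{equation}

\begin{lemma}\label{Han}
Let $a=\sigma+(1-\sigma)/Q$ with $0<\sigma<1$. For $1\le j\le k$ put $a_j=\sigma+(1-\sigma)q^{1-j}$ and $D_j=D(a_j\|q^{1-j})$. Then $D_j\le\frac{j-1}LD_k$ and $D_k\le L\sigma$.
\end{lemma}
\begin{proof}
Let $(Y_1,\dots,Y_k)$ be a uniform constant vector with probability $\sigma$, and a uniform vector of $\F_q^k$ otherwise. The relative entropy of $(Y_1,\dots,Y_j)$ from the uniform law is $D_j=j-H(Y_1,\dots,Y_j)$. By exchangeability $H(Y_j|Y_1,\dots,Y_{j-1})$ is nonincreasing in $j$, so $D_j$ is convex in $j$. As $D_1=0$, the first inequality follows. The second is the convexity of relative entropy, applied to the mixture.
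\end{proof}

For $a=a(\alpha)$ one has $\sigma=(1-\ep^\alpha)a$, so
\begin{equation}\label{Rb}
R_\alpha\le\tfrac Lk(1-\ep^\alpha)\,a(\alpha).
\end{equation}
In particular $R_\alpha<\eta\,a(\alpha)$ if $\alpha\le1$, or if $L=1$ and $\alpha\le2$. Note that $R_c=\eta\,a(1)$, so $R_1<R_c$.

\section{Proof of Theorem \ref{First}}\label{P1}
\subsection{The Agreement Distribution of a Random Code}
Label the codewords in random order. Any fixed number of them have the law of independent uniform words conditioned to be distinct, an event of probability $1-O(q^{-n})$. For $k$ independent words, $t(A)$ is $\Bin(n,1/Q)$; write $p_t$ for its probability function. In particular $\E W_t\le2\mu_t$ for all $t$.

\begin{lemma}\label{Count}
Fix $a\in(1/Q,1)$. For each small $\zeta>0$ there is $c>0$ such that Statements 1--3 hold uniformly for $|t-an|\le\zeta n$.
\begin{enumerate}
\item $\E W_t=(1+O(q^{-cn}))\mu_t$.
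\item If $R<\eta a$, then $\E(W_t-W'_t)=O(q^{-cn}\mu_t)$.
\item If $D(a\|1/Q)\le kR$, then $\E|W_t-\mu_t|=O(\sqrt{\mu_t}+q^{-cn}\mu_t)$.
\item If $R=R_\alpha$ and $\theta_n\to\theta$, then $(W_{t_n+j})_{|j|\le J}\Rightarrow(\Pi_j)_{|j|\le J}$ for each fixed $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Given $t(A)=t$, two specified members of $k$ independent words coincide with probability at most $q^{-(n-t)}$. So the requirement that they be distinct changes $p_t$ by a factor $1+O(q^{-cn})$.

\item Given that $A$ lies in one cell, $|S|$ is $\Bin(t,\eta)$. Each other codeword falls in this cell with probability at most $q^{-|S|}$. As $\eta t\ge(R+c)n$, Chernoff's bound gives $\E_S\min\{1,Mq^{-|S|}\}=O(q^{-cn})$ under this conditioning.

\item For a set $B$ of $j$ words, $1\le j<k$, let $p_t(B)$ be the probability that $B$ and $k-j$ independent uniform words agree in exactly $t$ positions. Call a $k$-set $A$ with $t(A)=t$ \emph{regular} if
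$$p_t(B)\le M^{|B|}q^{-nR/(2L)}p_t\quad\text{for all nonempty proper }B\subset A.$$
Let $V_t$ count the regular sets among those counted by $W_t$.

We first show that irregular sets are rare. Let $A$ consist of independent words, and let $B$ be $j$ of them. The value $p_t(B)$ depends only on $u=t(B)$. By Bayes' rule, $p_t(B)/p_t\le1/\P(\Bin(n,q^{1-j})=u)$. Given $t(A)=t$, the variable $u-t$ is $\Bin\big(n-t,\frac{q^{1-j}-1/Q}{1-1/Q}\big)$. Hence, for small $\zeta$, the fraction $u/n$ lies in any prescribed neighbourhood of $a_j$ except with probability $O(q^{-cn})$. Outside this exceptional event $p_t(B)/p_t\le q^{n(D_j+R/(4L))}$. Lemma \ref{Han} gives $D_j\le(j-1)kR/L\le jR-R/L$. Therefore
$$\E(W_t-V_t)=O(q^{-cn}\mu_t).$$

Next condition on a bounded number of labelled codewords. Consider the regular $k$-sets $A$ with $t(A)=t$ that meet them in a set $B$ of $j$ words, $1\le j<k$. There are $O(1)$ choices of $B$, and only those satisfying the regularity inequality can occur. For each of these the expected number of $A$ is at most $2M^{k-j}p_t(B)$. So
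\begin{equation}\label{ext}
\text{the conditional expected number of such }A\text{ is }O(q^{-cn}\mu_t).
\end{equation}
Splitting pairs of sets into equal, overlapping and disjoint ones, we get $\E V_t^2\le2\mu_t+(1+O(q^{-cn}))\mu_t^2$. Together with $\E V_t=(1+O(q^{-cn}))\mu_t$, this proves Statement 3.

\item Take $a=a(\alpha)$. The numbers $\mu_{t_n+j}$, $|j|\le J$, are bounded, so $W_{t_n+j}=V_{t_n+j}$ with probability tending to $1$. We use factorial moments, as for strictly balanced subgraphs \cite{JLR}. A mixed factorial moment of the $V_{t_n+j}$ is the expected number of sequences $A_1,\dots,A_r$ of distinct regular sets with prescribed values $t(A_i)$.

Pairwise disjoint sequences contribute $(1+o(1))\prod_i\mu_{t(A_i)}$. Indeed, this is their contribution for independent words. Collisions between different $A_i$ have conditional probability $O(q^{-n})$, because translating one $A_i$ preserves both $t(A_i)$ and regularity.

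In any other sequence we may reorder so that $A_1$ and $A_2$ meet. Then $A_1$ contributes a factor $O(1)$, and $A_2$ contributes $O(q^{-cn})$ by \eqref{ext}. Each later set contributes $O(1)$, whether it is disjoint from, partly in, or contained in the union of the earlier ones. By \eqref{geo}, the factorial moments converge to those of the $\Pi_j$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Fixed List Size below the Critical Rate}
Let $R<R_c=\eta\,a(1)$. By \eqref{tilt}, the terms with $|t-a(1)n|>\zeta n$ form a fraction $O(q^{-cn})$ of $\sum_t\mu_t\ep^{n-t}$. So \eqref{sand} and Statements 1 and 2 of Lemma \ref{Count}, with $a=a(1)$, give
\begin{equation}\label{mean}
\frac{M\bar P}\kappa=(1+O(q^{-cn}))\sum_t\mu_t\ep^{n-t}=(1+O(q^{-cn}))\binom Mk\Lambda_1^n.
\end{equation}
We distinguish three cases.

\medskip\noindent\textbf{Case 1.} $R_1<R<R_c$.

Here $D(a(1)\|1/Q)<kR$, so $\mu_t\ge q^{cn}$ for $|t-a(1)n|\le\zeta n$. For these $t$, Lemma \ref{Count} gives
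$$\E|W_t-\mu_t|+\E(W_t-W_t')=O(q^{-cn}\mu_t).$$
For all other $t$ the left side is $O(\mu_t)$. Multiply by $\ep^{n-t}$ and sum. By \eqref{sand} and \eqref{mean}, Statement 1 holds in this range.

\medskip\noindent\textbf{Case 2.} $R=R_\alpha$ with $\alpha<1$.

After division by $b_n$, the bounds in \eqref{sand} become $\sum_j\ep^{-j}W'_{t_n+j}$ and $\sum_j\ep^{-j}W_{t_n+j}$. By \eqref{geo}, the probability that some $W_{t_n+j}$ with $j>J$ is nonzero is $O(\ep^{\alpha J/2})$. The terms with $j<-J$ have total expectation $O(\ep^{(1-\alpha)J/2})$.

By \eqref{Rb} we have $R<\eta\,a(\alpha)$. So for $|j|\le J$, Lemma \ref{Count} shows that $W_{t_n+j}-W'_{t_n+j}\to0$ in probability and that the $W_{t_n+j}$ converge jointly to the $\Pi_j$. Letting $n\to\infty$ and then $J\to\infty$ proves Statement 3.

\medskip\noindent\textbf{Case 3.} $R=R_1$.

Put $\Sigma=\sum_{j\le0}\ep^{-j}\mu_{t_n+j}$. By \eqref{geo}, each fixed term is at least $1-o(1)$, so $\Sigma\to\infty$. The sum $\sum_{j>0}\ep^{-j}W_{t_n+j}$ is bounded in probability, by the first estimate of Case 2. The terms with $t<(a(1)-\zeta)n$ have expectation $O(q^{-cn})$, by \eqref{tilt} and \eqref{b}. For the remaining $j\le0$, Lemma \ref{Count} and \eqref{geo} give
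$$\sum_j\ep^{-j}\,\E\big(|W_{t_n+j}-\mu_{t_n+j}|+W_{t_n+j}-W'_{t_n+j}\big)
=O\Big(\sum_{j\le0}\ep^{-j}\sqrt{\mu_{t_n+j}}+q^{-cn}\Sigma\Big)=o(\Sigma).$$
Hence $MP(C)/(\kappa b_n\Sigma)\to1$ in probability, which is Statement 2.

\subsection{High Rates and Growing Lists}
It remains to prove Statement 1 when $L$ is fixed and $R\ge R_c$, and when $L\to\infty$. Put $\rho=R-\lambda$, with $\lambda=0$ for fixed $L$.

Fix $S$ with $|S|=s$. Given $N_y=j$, the count in another cell is hypergeometric with $M-j$ draws, and so it decreases stochastically in $j$. Since $\varphi$ is nondecreasing, the terms of $F_S$ in \eqref{F} have nonpositive covariances. As $0\le\varphi(N)\le N$,
\begin{equation}\label{var}
\Var(F_S/M)\le M^{-2}\sum_y\E N_y^2\le M^{-1}+q^{-s}.
\end{equation}
Pigeonholing and a union bound over $L$-sets of competitors give
\begin{equation}\label{pi}
1-Lq^s/M\le\E F_S/M\le(Mq^{-s})^L/L!.
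\end{equation}
Let $d(x)=D(\min\{x,\eta\}\|\eta)$, so that $\P(|S|\le xn)=q^{-n(d(x)+o(1))}$. The left inequality of \eqref{pi} gives $\bar P\ge q^{-n(d(\rho)+o(1))}$. Put $\rho_0=\frac12\min\{\rho,\eta\}$, and choose $\zeta>0$ with $d(\rho)-d(\rho+\zeta)<\rho_0/4$. We bound $\E_S\E|F_S-\E F_S|/M$ on three ranges of $s$.
\begin{itemize}
\item The range $s<\rho_0n$ contributes at most $q^{-n(d(\rho_0)+o(1))}$, and $d(\rho_0)>d(\rho)$.
\item The range $\rho_0n\le s\le(\rho+\zeta)n$ contributes at most $q^{-n(d(\rho+\zeta)+\rho_0/2+o(1))}$, by \eqref{var}.
\item For $s>(\rho+\zeta)n$ we use $\E|F_S-\E F_S|\le2\E F_S$ and \eqref{pi}. If $L\to\infty$, the right side of \eqref{pi} is at most $(eMq^{-s}/L)^L\le q^{-L\zeta n/2}$, which is super-exponentially small. If $L$ is fixed, the contribution has exponent at least $\min_{x\ge R+\zeta}[D(x\|\eta)+L(x-R)]$. The bracket is strictly convex with minimum at $x=R_c\le R$, so this exponent exceeds $D(R\|\eta)\ge d(R)$.
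\end{itemize}
Each contribution is $O(q^{-cn}\bar P)$, and Theorem \ref{First} is proved.

\begin{proof}[Proof of Corollary \ref{Cor}]
The case $R>R_1$ is Statement 1 of Theorem \ref{First}. Let $R=R_\alpha$ with $\alpha\le1$, and put $a=a(\alpha)$. By Stirling's formula, $\mu_t\asymp n^{-1/2}\ep^{\alpha(t-an)}$ for $t-an=O(\log n)$. Hence
$$t_n=an+O(\log n),\qquad b_n\asymp n^{-1/(2\alpha)}\ep^{n(1-a)}.$$
If $\alpha=1$, then \eqref{tilt} and the central limit theorem show that the terms $t\le t_n$ make up a fraction $\frac12+o(1)$ of the sum in \eqref{mean}. Statement 2 now gives the limit $\frac12$. If $\alpha<1$, we apply Statement 3 along subsequences, together with the identity
$$R+(1-a)\log(1/\ep)=-LR-\log\Lambda_1+D(a\|a(1)),$$
which follows from $kR=D(a\|1/Q)$. As $D(a\|a(1))>0$, the ratio to \eqref{mean} tends to $0$.
\end{proof}

\section{Proof of Theorem \ref{Second}}\label{P2}
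In this section $L=1$, $k=2$ and $Q=q$.

\subsection{Reduction to a Sum over Pairs}
Let $X_1,X_2,\dots$ be independent uniform words. Take $C$ to be the first $M$ distinct values, and let $\tau$ be the number of draws needed. As $\tau$ is a sum of independent geometric variables, $\E\tau-M$ and $\Var\tau$ are $O(M^2q^{-n})$. Let $m$ be the integer nearest to $\E\tau$. Then $|m-\E\tau|\le|\tau-\E\tau|$, so $\E|\tau-m|=O(Mq^{-n/2})$. If $R<\frac12$, then $m=M$ and $\E|\tau-m|=O(M^2q^{-n})$.

For maximum likelihood decoding, $F_S$ equals $M-q^{|S|}$ plus the number of empty cells. Let $Y$ be the average over $S$ of the number of cells that contain none of $X_1,\dots,X_m$. One further word fills at most one cell, so
\begin{equation}\label{couple}
\E\big|M(P(C)-\bar P)-(Y-\E Y)\big|\le2\,\E|\tau-m|.
\end{equation}
Define
$$h_m(t)=\sum_s\binom ts\eta^s\ep^{n-s}(1-q^{-s})^{m-2}.$$
This function is nondecreasing, and $h_m(t)\le\ep^{n-t}$. We write $\E h_m$ for $\E h_m(t(X_1,X_2))$, and similarly $\E h_m^2$.

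Let $S'$ be an independent copy of $S$. Put $u=|S\cup S'|$, $p=q^{-|S|}$, $p'=q^{-|S'|}$ and $\bar p=\max\{p,p'\}$.

\begin{lemma}\label{Hoef}
We have $Y-\E Y=\sum_{i<i'\le m}\big[h_m(t(X_i,X_{i'}))-\E h_m\big]+\Delta$, where
$$\E\Delta^2\le m^3\,\E_{S,S'}\big[q^{-2u}e^{-m\bar p/4}\big].$$
\end{lemma}
\begin{proof}
We use Hoeffding's decomposition. Let $\xi_{iy}=\one\{X_i\in y\}$. The number of empty cells of $S$ is
$$\sum_y\prod_{i\le m}(1-\xi_{iy})=\sum_{I\subseteq[m]}(-1)^{|I|}(1-p)^{m-|I|}\sum_y\prod_{i\in I}(\xi_{iy}-p).$$
The term $I=\emptyset$ is the mean, and the terms with $|I|=1$ vanish. For $I=\{i,i'\}$ the inner sum is $\one\{X_i,X_{i'}\text{ agree on }S\}-p$. Averaging over $S$ gives the stated sum over pairs. Let $\Delta$ collect the terms with $|I|\ge3$. The set $S=\emptyset$ contributes nothing to it.

Terms with different $I$ are orthogonal, so
$$\E\Delta^2=\E_{S,S'}\sum_{r\ge3}\binom mr[(1-p)(1-p')]^{m-r}\sum_{y,y'}\Cov(\xi_{1y},\xi_{1y'})^r,$$
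where $y$ and $y'$ are cells of $S$ and $S'$. Exactly $q^u$ pairs $(y,y')$ intersect, and their covariance lies in $[0,q^{-u}]$. At most $1/(pp')$ pairs are disjoint, and their covariance is $-pp'$, with $pp'\le q^{-u}$. So the last sum is at most $2q^{-u(r-1)}$ in absolute value.

Using $\binom mr\le\binom m3\binom{m-3}{r-3}$, the sum over $r$ is at most
$$2\binom m3q^{-2u}\big[(1-p)(1-p')+q^{-u}\big]^{m-3}.$$
For nonempty $S,S'$ we have $q^{-u}\le\min\{p,p'\}\le\frac12$, so the bracket is at most $1-\bar p/2$.
\end{proof}

By translation invariance the variables $t(X_i,X_{i'})$ are pairwise independent. Hence for any function $f$,
\begin{equation}\label{pair}
\Var\sum_{i<i'}f(t(X_i,X_{i'}))\le(1+o(1))\sum_t\mu_tf(t)^2.
\end{equation}
If $R=R_\alpha$ with $\alpha\le2$, then $R<\eta\,a(\alpha)$ by \eqref{Rb}. Chernoff's bound for $\Bin(t,\eta)$ then gives, for small $\zeta$,
\begin{equation}\label{happ}
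h_m(t)=(1+O(q^{-cn}))\,\ep^{n-t}\qquad(t\ge(a(\alpha)-\zeta)n).
\end{equation}

\subsection{The Semistable Range}
Let $R=R_\alpha$ with $1\le\alpha<2$. Then $R<\frac12$ and $m=M$. Since $\Lambda_\alpha>1/q$ and $b_n^\alpha\le b_n$, equation \eqref{b} shows that the error $O(M^2q^{-n})$ in \eqref{couple} is $o(b_n)$.

Put $\beta=2/\alpha\in(1,2]$. The function $z^{2-\beta}e^{-z/4}$ is bounded on $z\ge0$, and $\bar p\ge q^{-u}$. So Lemma \ref{Hoef} gives
$$\E\Delta^2=O\big(M^{1+\beta}\,\E_{S,S'}q^{-\beta u}\big)=O\Big(M^{1+\beta}\big(\ep^2+(1-\ep^2)q^{-\beta}\big)^n\Big).$$
For $x,z\in[0,1]$, convexity gives $x^\beta+z^\beta\le(x+z-xz)^\beta+(xz)^\beta$. With $x=\ep^\alpha$ and $z=1/q$ this reads $\ep^2+(1-\ep^2)q^{-\beta}\le\Lambda_\alpha^\beta$. By \eqref{b},
$$\E\Delta^2\le b_n^2M^{1-\beta}q^{o(n)}=o(b_n^2).$$

It remains to treat the sum over pairs. Now let $W_t$ count pairs among $X_1,\dots,X_M$. These words form $C$ with probability tending to $1$, so Statement 4 of Lemma \ref{Count} still applies. The sum over pairs is $\sum_th_m(t)(W_t-\mu_t)$.

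By \eqref{geo}, $\sum_{j>0}\ep^{-j}\mu_{t_n+j}\le q^{o(n)}$. So by \eqref{happ}, the left side of Statement 1 differs by a term tending to $0$ in probability from
$$\sum_{j\le0}\frac{h_m(t_n+j)}{b_n}(W_{t_n+j}-\mu_{t_n+j})+\sum_{j>0}\frac{h_m(t_n+j)}{b_n}W_{t_n+j}.$$
By \eqref{pair} and \eqref{geo}, the terms $j<-J$ have mean $0$ and variance $O(\ep^{(2-\alpha)J/2})$. The terms $j>J$ vanish except with probability $O(\ep^{\alpha J/2})$. The terms $|j|\le J$ converge jointly, by Lemma \ref{Count} and \eqref{happ}. Letting $J\to\infty$ proves Statement 1.

\subsection{The Gaussian Range}
Let $R_2\le R<\eta$. We first compare exponents. Let $\nu=(\nu_{00},\nu_{01},\nu_{10},\nu_{11})$ range over the distributions on $\{0,1\}^2$ both of whose marginals give mass at least $R$ to $1$. Let $\nu^0$ be the product of two Bernoulli$(\eta)$ laws, and put
$$\psi(\nu)=2R-(1-\nu_{00})-D(\nu\|\nu^0),\qquad\Psi=\max_\nu\psi(\nu).$$
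The choice $\nu=\nu^0$ is allowed, so $\Psi>2R-1$. The function $\psi$ is strictly concave, and entropy has infinite slope at the boundary of the simplex. Since $\nu^0$ has full support, so does the unique maximizer.

We have
$$\E h_m^2=\E_{S,S'}\big[(1-p)^{m-2}(1-p')^{m-2}q^{-u}\big],$$
and $(\E h_m)^2$ is the same expression with $pp'$ in place of $q^{-u}$. For any $\zeta>0$, the weights $(1-p)^{m-2}$ and $e^{-mp/4}$ tend to $1$ when $|S|>(R+\zeta)n$, and are super-exponentially small when $|S|<(R-\zeta)n$.

Summing over the joint types of $(S,S')$ therefore gives $m^2\E h_m^2=q^{n(\Psi+o(1))}$. In the same way, $m^2(\E h_m)^2$ has exponent $\max(\psi-\nu_{11})$. By Lemma \ref{Hoef}, $\E\Delta^2$ has exponent at most $\max(\psi-(1-\nu_{00}-R))\le\max(\psi-\nu_{01})$. These two exponents are less than $\Psi$, because the maximizer of $\psi$ has full support. Thus
\begin{equation}\label{small}
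m^2(\E h_m)^2+\E\Delta^2+(\E|\tau-m|)^2=O(q^{n(\Psi-c)}).
\end{equation}

Put $\Sigma=\sum_{t\le t_n}\mu_th_m(t)^2$. We claim that
\begin{equation}\label{claim}
\Sigma=q^{n(\Psi+o(1))},\qquad h_m(t_n)^2=o(\Sigma),
\end{equation}
and that the pairs with $t>t_n$ contribute $o(\sqrt\Sigma)$ in $L^1$ to the centred sum in Lemma \ref{Hoef}.

\medskip\noindent\textbf{Case 1.} $R\ge\frac12$.

Here $\Psi>0$, while $h_m\le1$ and $\sum_{t>t_n}\mu_t\le n$. The claim follows.

\medskip\noindent\textbf{Case 2.} $R=R_\alpha$ with $\alpha>2$.

Put $a=a(\alpha)$. For $x>R$, the exponent of $h_m(xn)$ is the concave function
$$g(x)=\max_{R\le z\le x}\Big[z\log\frac{\eta x}z+(x-z)\log\frac x{x-z}+(1-z)\log\ep\Big].$$
The maximum is attained at $z=\max\{R,\eta x\}$, so $g'(x)=-\log\min\{\ep,1-R/x\}$. By \eqref{Rb}, $1-R/a\ge(1+\ep^\alpha)/2>\ep^{\alpha/2}$. Also $\ep>\ep^{\alpha/2}$. Hence $2g'(a)<\alpha\log(1/\ep)$, and the right side is the derivative of $D(x\|1/q)$ at $a$.

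The exponent $2R-D(x\|1/q)+2g(x)$ of $\mu_{xn}h_m(xn)^2$ is thus concave, with negative derivative at $a$. Its maximum $\Psi$ strictly exceeds its supremum over $x\ge a$, which is $2g(a)$. So both $h_m(t_n)^2$ and $\sum_{t>t_n}\mu_th_m(t)^2$ are $O(q^{n(\Psi-c)})$. The claim follows from \eqref{pair}.

\medskip\noindent\textbf{Case 3.} $R=R_2$.

By \eqref{geo} and \eqref{happ}, each fixed term of $\Sigma/b_n^2$, counted from $t=t_n$, is at least $1-o(1)$. So $\Sigma/b_n^2\to\infty$. On the other hand $h_m(t_n)\le b_n$, and $\sum_{t>t_n}\mu_th_m(t)=O(b_n)$ by \eqref{geo}. Finally, \eqref{tilt} and \eqref{b} give $\sum_t\mu_th_m(t)^2\le M^2\Lambda_2^n=b_n^2q^{o(n)}$. The claim follows.

\medskip
Let $H_{ii'}$ be $h_m(t)\one\{t\le t_n\}$ at $t=t(X_i,X_{i'})$, minus its mean, and put $Z=\sum_{i<i'}H_{ii'}$. By \eqref{couple}, \eqref{small} and the claim,
$$M(P(C)-\bar P)=Z+o(\sqrt\Sigma)\ \text{ in }L^1,\qquad\Var Z\sim\Sigma.$$
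We have $\E[H_{ii'}|X_i]=\E[H_{ii'}|X_{i'}]=0$. De Jong's theorem \cite[Theorem 2.1]{dJ} states that such a sum of pair functions of independent variables satisfies $Z/\sqrt{\Var Z}\Rightarrow\mathcal N(0,1)$, provided that
$$\max_i\sum_{i'\ne i}\E H_{ii'}^2=o(\Var Z)\quad\text{and}\quad\E Z^4/(\Var Z)^2\to3.$$
The first condition holds by symmetry. In $\E Z^4$, only multigraphs with four edges and no vertex of degree one contribute.
\begin{itemize}
\item Two doubled edges give $(3+o(1))\Sigma^2$, by pairwise independence.
\item A fourfold edge gives at most $m^2\E H_{12}^4\le h_m(t_n)^2m^2\E H_{12}^2=o(\Sigma^2)$, by \eqref{claim}.
\item Four-cycles give $O(m^4\E G^2)$, where $G=\E[H_{13}H_{23}|X_1,X_2]$. The kernel is a function of the difference of two words, so $G$ is a convolution. Young's inequality gives $\E G^2\le(\E|H_{12}|)^2\E H_{12}^2\le4(\E h_m)^2\E H_{12}^2$. By \eqref{small} this contribution is $o(\Sigma^2)$.
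\item Triangles with a doubled edge give $O(m^3|\E H_{12}^2G|)$. By the Cauchy--Schwarz inequality and the last two estimates, this is $o(\Sigma^2)$.
\end{itemize}
So $Z/\sqrt\Sigma\Rightarrow\mathcal N(0,1)$.

Finally, $(1-q^{-s})^{m-2}=(1+o(1))\exp(-Mq^{-s})$ uniformly for $Mq^{-s}\le n^2$, and otherwise both quantities are at most $e^{-n^2/2}$. Hence $\Sigma\sim v_n^2$, and Theorem \ref{Second} is proved.

\section{Proof of Theorem \ref{Every}}\label{P3}
Here we use natural logarithms. Put $B=\eta+Q\ep$ and
$$\Gamma=T_c\ln q=(\ep Q/B)\ln Q-\ln B>0.$$
For $z\in[0,1]$ define
$$\Xi(z)=\eta z\ln z-(\ep+\eta z)\ln(\ep+\eta z)-\Gamma(\ep+\eta z).$$
Direct computation gives $\Xi(1/Q)=0$, $\Xi(1)=-\Gamma$ and $\Xi'(z)=-\eta[\ln(\eta+\ep/z)+\Gamma]<0$. In particular $\Xi\le\Xi(0)\le\ep\ln(1/\ep)$.

\begin{lemma}\label{Single}
Every probability vector $(p_v)_{v\in\F_q}$ satisfies $\sum_vp_v\,\Xi(p_v^L)\le0$.
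\end{lemma}
\begin{proof}
\textbf{Case 1.} $Q\ge3$.

For $w\ge1$ let $G(w)=\Xi(w^{-L})$. Then $G'(w)=L\eta w^{-L-1}\ell(w)$, where $\ell(w)=\ln(\eta+\ep w^L)+\Gamma$. With $r=\ep w^L/(\eta+\ep w^L)$, the sign of $G''$ is that of $Lr-(L+1)\ell$. The derivative of this expression in $\ln w$ is $L^2r(1-r)-L(L+1)r<0$. So $G$ is convex on an interval $[1,w_0]$, possibly a single point, and concave afterwards.

We claim that $G(1)<G'(q)(1-q)$. Since $\ell(q)=(\ep Q/B)\ln Q$, the claim reads
\begin{equation}\label{need}
\frac{B\Gamma}{\ep\eta}>\frac{1-1/q}{\ln q}\,\ln^2Q.
\end{equation}
As a function of $\ep$, the quantity $B\Gamma=\ep Q\ln Q-B\ln B$ vanishes at $0$ and $1$ and has positive third derivative. The left side of \eqref{need} is the negative of its second divided difference at $0,\ep,1$, and therefore decreases in $\ep$. So it is at least its limit $Q-1-\ln Q$ at $\ep=1$. Now $(Q-1-\ln Q)/\ln^2Q$ increases in $Q$ and exceeds $0.74$ at $Q=3$, while $(1-1/q)/\ln q\le1/(2\ln2)<0.73$. This proves \eqref{need}.

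As $G(q)=0$, the claim says that $G(1)$ lies below the tangent at $q$. This forces $q>w_0$. Concavity then gives $G(w)\le G'(q)(w-q)$ for $w\ge w_0$, and convexity extends the inequality to $[1,w_0]$. Therefore
$$\sum_{v:\,p_v>0}p_vG(1/p_v)\le G'(q)\big(\#\{v:p_v>0\}-q\big)\le0.$$

\textbf{Case 2.} $q=2$ and $L=1$.

Let $\chi(p)=p\,\Xi(p)$. Since $\ln(\eta+\ep/p)\ge\ep(1-p)/(\ep+\eta p)$,
$$\chi''(p)=-2\eta[\ln(\eta+\ep/p)+\Gamma]+\frac{\eta\ep}{\ep+\eta p}\le\frac{\eta\ep(2p-1)}{\ep+\eta p}.$$
Hence $\chi''(p)+\chi''(1-p)\le0$. So $\chi(p)+\chi(1-p)$ is concave and symmetric about $\frac12$, where it vanishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Every}]
\begin{enumerate}
\item For $x\in C$ let $N_x(S)$ be the number of codewords in the cell of $x$, and put $g_x(S)=\binom{N_x(S)-1}L$. Then
$$MU(C)=\sum_x\E_Sg_x,\qquad MP(C)=\sum_x\P(g_x>0),$$
so $P(C)\le U(C)$.

Write $\Ent g=\E_S[g\ln g]-\E_Sg\,\ln\E_Sg$ and $\delta=\gamma\ln q$. Jensen's inequality and the hypothesis give
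$$\Ent g_x\ge\E_Sg_x\cdot\ln\frac1{\P(g_x>0)}\ge n(\Gamma+\delta)\,\E_Sg_x.$$
Let $\E_i$ and $\Ent_i$ denote expectation and entropy with respect to the indicator of $i\in S$ alone. As these indicators are independent, the subadditivity of entropy \cite[Theorem 4.10]{BLM} gives $\Ent g\le\sum_i\E_S\Ent_ig$. Therefore
\begin{equation}\label{tens}
n\delta\sum_x\E_Sg_x\le\sum_{i=1}^n\E_S\sum_x\big(\Ent_ig_x-\Gamma\,\E_ig_x\big).
\end{equation}

Fix $i$ and $S\setminus\{i\}$. Take a cell of $S\setminus\{i\}$ holding $N>L$ codewords; the other cells contribute nothing. Suppose that $p_vN$ of them have symbol $v$ in position $i$. For such a codeword, adding $i$ multiplies $g_x$ by $z_v=\binom{p_vN-1}L/\binom{N-1}L$. So the cell contributes
$$N\binom{N-1}L\sum_{v:\,p_v>0}p_v\,\Xi(z_v)$$
to the inner sum in \eqref{tens}.

As $N\to\infty$, we have $z_v-p_v^L\to0$ uniformly. By Lemma \ref{Single} and the uniform continuity of $\Xi$, there is $N_0=N_0(q,L,\ep,\gamma)>L$ such that the sum over $v$ is at most $\ep\delta/2$ for $N>N_0$. For $N\le N_0$ it is at most $\ep\ln(1/\ep)$.

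For any $f\ge0$ we have $\ep\,\E_Sf(S\setminus\{i\})=\E_S[f(S)\one\{i\notin S\}]\le\E_Sf(S)$. So \eqref{tens} yields
$$\delta\sum_x\E_Sg_x\le\frac\delta2\sum_x\E_Sg_x+\ln(1/\ep)\sum_x\E_S\big[g_x\one\{N_x\le N_0\}\big].$$
The last sum is at most $\binom{N_0}LMP(C)$. We may thus take $K=2\delta^{-1}\ln(1/\ep)\binom{N_0}L$.

\item Let $R_c<R<\eta$. By \eqref{T}, there are codes of rate tending to $R$ with $P(C)\le q^{-n(D(R\|\eta)-o(1))}$. After the worse half of the codewords is discarded, every remaining codeword obeys the same bound.

For $|S|=s=\lfloor R_cn\rfloor$, at least half of the $M$ remaining codewords lie in cells holding at least $Mq^{-s}/2$ codewords. Hence $U(C)\ge q^{-n(T_c-L(R-R_c)+o(1))}$. The function $D(x\|\eta)+Lx$ has its strict minimum at $R_c$, so $U(C)/P(C)\to\infty$. Finally, $D(R\|\eta)\to T_c$ as $R\downarrow R_c$.

\item One inequality follows from $P\le U$. For the other, \eqref{T} shows that the supremum for $P$ exceeds $T_c$. So it suffices to consider sequences with $P(C_n)\le q^{-n(T_c+2\gamma)}$ along a subsequence, for some $\gamma>0$. The better half $C_n'$ of $C_n$ has the same limiting rate, and each of its codewords fails with probability at most $2P(C_n)$. For large $n$ in the subsequence, Statement 1 gives $U(C_n')\le2KP(C_n)$.\qedhere
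\end{enumerate}
\end{proof}

\end{document}
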